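# Sharp Subgroup Generalization Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Deng and Mei bounded the risk of a graph neural network (GNN) on a subgroup of unlabeled nodes in terms of the distance from that subgroup to the training set. With $N_0$ training nodes, their bound decays more slowly than $N_0^{-1/4}$. It grows with the width and the number of classes, and it requires aggregation to precede all nonlinear layers. We prove a bound in the same non-IID setting that has rate $N_0^{-1/2}$, uses only their smoothness assumption, and covers message-passing networks. The subgroup enters through a computable transport cost. The model enters through its path norm and a factor $\sqrt{\ln 2L}$, where $L$ is the depth. Lower bounds show that each term is needed, including the depth factor. For the models of Ma, Deng and Mei, we also find the exact distance beyond which subgroup generalization can fail completely.

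## 1 Introduction

In semi-supervised node classification, a GNN is trained on a few labeled nodes and applied to the rest of the graph. The labeled nodes are often not a random sample. Parts of the graph may be poorly represented, and good average accuracy can then hide poor accuracy on a subgroup.

Ma, Deng and Mei [1] analyzed this problem with the graph, the features and the training set held fixed. Their main theorem bounds the generalization gap on a subgroup by $cK\epsilon_m$ plus terms decaying like $N_0^{-\alpha}$ for some $\alpha<1/4$. Here $K$ is the number of classes, $c$ is the Lipschitz constant of the label probabilities, and $\epsilon_m$ is the largest distance from a subgroup node to the training set. The theorem requires the subgroup to split into equal, disjoint neighborhoods of the training nodes. It also requires a concentration condition on the unknown expected losses. The authors list weaker assumptions and more general architectures as future work.

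Our first result addresses both directions and improves the rate. It replaces the two conditions by a transport cost that can be computed from $c$, the features and the predictions. The main technical step is a Rademacher bound for message passing. Standard layer-by-layer peeling pays for a sign choice at every layer and gives a factor $\sqrt L$. We add a convex penalty to the Rademacher process under which a sign choice is almost free, and obtain $\sqrt{\ln 2L}$.

Our second result is that the bound is sharp. In particular, the dependence on distance is attained by actual risks, so it is not an artifact of comparing upper bounds.

The contributions are as follows.

1. We prove a subgroup bound for message-passing GNNs under smoothness alone, valid for every $N_0$ (Theorem 3).
2. For the models of [1], we replace $cK\epsilon_m$ by $c$ times the average distance, and $N_0^{-\alpha}$ by $N_0^{-1/2}$, whenever the margin is large enough to cover the distance (Corollary 1). Our analysis also recovers the theorem of [1] in the remaining case (Proposition 1).
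3. We prove lower bounds that match at each fixed depth, and locate the exact distance threshold (Theorem 4).
4. We show that $\sqrt{\ln 2L}$ is the optimal depth factor for our message-passing class (Theorems 1 and 5).

## 2 Related Work

### 2.1 Generalization of Graph Neural Networks

The closest work is [1]. Mao et al. [2] and Wang et al. [3] adapt its theorem to specific data models in order to study heterophily and distribution shift. They keep its PAC-Bayesian argument and its rates. Liao et al. [4] treat IID graph-level tasks, and Lv [5] treats graph convolutional networks (GCNs) with one hidden layer.

Park et al. [6] bound the test error by Wasserstein distances between learned embeddings. Their main theorem concerns the whole test set under a random split, and it multiplies the distances by a Lipschitz constant of the margin divided by the margin parameter. They also give a variant for a fixed split. Our bound separates label noise from feature shift. In it, a pair of nodes with the same prediction costs at most $c$ times its distance, however steep the classifier is.

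### 2.2 Subgroups and Distribution Shift

Transport bounds are well established in domain adaptation [7, 8]. Trading a transport bias against the Euclidean norm of sample weights is the principle of generalized optimal matching [9]. The second-moment matrix in Lemma 1 is the one used in subspace robust transport [10]. We use these ideas to replace the structural assumptions of [1].

### 2.3 Norm-Based Rademacher Analysis

Path norms were studied as capacity measures in [11]. Golowich et al. [12] obtained the factor $\sqrt L$ by peeling inside an exponential moment, along with depth-free bounds at slower rates. A factor $\sqrt L$ also appears in the path-norm and variation-norm bounds of [13, 14, 15]. Sellke [16] reduces it under additional operator-norm constraints by using concentration at intermediate layers. We also peel one layer at a time, but with a different potential. Taking a maximum over input locations, as we do for propagation, has a precedent for convolutional networks [17].

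## 3 Preliminaries

### 3.1 Problem Formulation and Notation

**Semi-supervised node classification.** We use the setting of [1]. The graph $G$ on node set $V$, the features $X$, the aggregated features $Z=g(X,G)$ and the training set $V_0$ are fixed. The labels $y_i\in\{1,\dots,K\}$, with $K\ge2$, are independent. A subgroup is any nonempty $V_m\subseteq V\setminus V_0$. Write $N_m=|V_m|$ and
$$d_j=\min_{i\in V_0}\|Z_i-Z_j\|_2,\qquad \epsilon_m=\max_{j\in V_m}d_j,\qquad \bar\epsilon_m=\frac1{N_m}\sum_{j\in V_m}d_j .$$

**Assumption 1 (Smoothness).** There are $c$-Lipschitz functions $\eta_1,\dots,\eta_K$ with values in $[0,1]$ such that $\Pr(y_i=k)=\eta_k(Z_i)$ for all $i$ and $k$.

**Margin losses.** A classifier $h$ assigns scores $h_i\in\mathbb R^K$ to node $i$. Its margin for class $k$ is
$$M_i(h,k)=h_i[k]-\max_{k'\ne k}h_i[k'].$$
The empirical loss $\widehat{\mathcal L}^\gamma_m(h)$ is the fraction of nodes $i\in V_m$ with $M_i(h,y_i)\le\gamma$. Its expectation over the labels, with $h$ held fixed, is $\mathcal L^\gamma_m(h)$. The subgroup risk is $\mathcal L^0_m(h)$.

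We allow the training nodes to be weighted by a probability vector $q$ on $V_0$, chosen without looking at the labels. The weighted losses are $\widehat{\mathcal L}^\gamma_q$ and $\mathcal L^\gamma_q$. Uniform weights give $\widehat{\mathcal L}^\gamma_0$, $\mathcal L^\gamma_0$ and $\|q\|_2=N_0^{-1/2}$.

Throughout, $\sigma$ is the ReLU, $\xi$ is a vector of independent uniform signs, and $\|\cdot\|_2$ of a matrix is its spectral norm.

### 3.2 The Bound of Ma, Deng and Mei

Call a GNN *decoupled* if it applies an $L$-layer ReLU network, with weights $W_1,\dots,W_L$ and width $b$, to each $Z_i$. Put $t_h=\max_l\|W_l\|_2$. For these models, [1] makes three more assumptions.

**Assumption 2 (Near sets).** The sets $\{j\in V_m:\|Z_i-Z_j\|_2\le\epsilon_m\}$, for $i\in V_0$, are disjoint and have equal size.

**Assumption 3 (Loss difference).** For some $0<\alpha<1/4$,
$$\Pr_{h\sim P}\Big(\mathcal L^{\gamma/4}_m(h)-\mathcal L^{\gamma/2}_0(h)>N_0^{-\alpha}+cK\epsilon_m\ \Big|\ t_h^L\epsilon_m>\gamma/8\Big)\le e^{-N_0^{2\alpha}}.$$
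Here $P$ draws the weights independently from $\mathcal N(0,\nu^2)$. We take the variance used in the proof in [1]:
$$\nu^2=\frac{(\gamma/(8\epsilon_m))^{2/L}}{2b(N_0^\alpha+\ln 2bL)}.$$

**Assumption 4 (Bounded norms).** We have $\|Z_i\|_2\le B$ on $V_0\cup V_m$ and $\|W_l\|_F\le C_F$, where $B$ and $C_F$ do not depend on $N_0$.

Under Assumptions 1–4 and for large $N_0$, Theorem 3 of [1] states that, with probability at least $1-\delta$,
$$\mathcal L^0_m(h)-\widehat{\mathcal L}^\gamma_0(h)\le O\!\left(cK\epsilon_m+\frac{b\sum_l\|W_l\|_F^2}{N_0^\alpha}\Big(\frac{8\epsilon_m}{\gamma}\Big)^{2/L}+\frac1{N_0^{1-2\alpha}}+\frac1{N_0^{2\alpha}}\ln\frac{LC_F(2B)^{1/L}}{\gamma^{1/L}\delta}\right).\tag{1}$$

## 4 The Generalization Bound and Its Consequences for Fairness

We first control the label noise on the training set, and then transfer the expected loss to a subgroup. Proofs are in Appendix A.

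### 4.1 General Theorems for Message-Passing Networks

**The GNN model.** Fix row-stochastic matrices $S_2,\dots,S_L$ indexed by $V$. Fix also input matrices $F_1,\dots,F_L$, each with one row per node and with row norms at most $B$. The model is
$$A^{(1)}=F_1W_1,\qquad A^{(l)}=S_l\,\sigma(A^{(l-1)})\,W_l+F_lU_l\quad(2\le l\le L),\qquad h=A^{(L)}.\tag{2}$$
The matrices $W_l$ and $U_l$ are learned, and the hidden widths are arbitrary. Let $S$ denote mean aggregation over a node and its neighbors. The class (2) includes:

- decoupled GNNs, with $F_1=Z$, $S_l=I$ and $U_l=0$, for which $B$ need only bound the rows in $V_0$;
- GCNs with mean aggregation, with $F_1=SX$, $S_l=S$ and $U_l=0$;
- GCNs with connections from the input to every layer, with $F_l=X$ and $S_l=S$.

**Definition 1 (Path norm).** For unit $u$ in layer $l$, let
$$\omega^{(1)}_u=\|W_1[\cdot,u]\|_2,\qquad \omega^{(l)}_u=\sum_v|W_l[v,u]|\,\omega^{(l-1)}_v+\|U_l[\cdot,u]\|_2 .$$
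The path norm of $h$ is $R(h)=\sum_k\omega^{(L)}_k$.

If all $U_l$ vanish, then Cauchy–Schwarz gives $R(h)\le\sqrt K\prod_l\|W_l\|_F$.

**Theorem 1 (Complexity of message passing).** Let $\mathcal F$ be the set of functions on $V$ computed by models (2) with one output and path norm at most $1$. For every nonnegative vector $a$ indexed by $V_0$,
$$\Big(\mathbb E\Big[\sup_{f\in\mathcal F}\sum_{i\in V_0}\xi_ia_if(i)\Big]^2\Big)^{1/2}\le18\,B\,\|a\|_2\sqrt{\ln 2L}.$$

The bound does not depend on the widths, the degrees or the overlap between receptive fields. The next theorem extends it to multi-class margins without a further factor in $K$.

**Theorem 2 (Generalization on the training nodes).** Fix $q$, margins $0\le\gamma'<\gamma$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every model (2) satisfies
$$\mathcal L^{\gamma'}_q(h)\le\widehat{\mathcal L}^\gamma_q(h)+\|q\|_2\left(\frac{280\,R(h)B\sqrt{\ln 2L}}{\gamma-\gamma'}+\sqrt{\frac{\ln(1/\delta)}2}\right).$$

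### 4.2 Subgroup Bound for Graph Neural Networks

**Transferring the expected loss.** A coupling is a distribution $\pi$ on $V_0\times V_m$ whose marginals are $q$ and the uniform distribution on $V_m$.

**Definition 2 (Transport cost).** A pair $(i,j)\in V_0\times V_m$ is *discordant* for $h$ if some class $k$ has $M_i(h,k)>\gamma'$ and $M_j(h,k)\le0$. A discordant pair costs $1$. Any other pair costs $\min\{1,c\|Z_i-Z_j\|_2\}$. Let $T^{\gamma'}_{m,q}(h)$ be the smallest expected cost of a coupling.

Given $h$ and $c$, this is a linear program that involves no labels.

**Lemma 1 (Bound on the loss difference).** Under Assumption 1, every classifier satisfies
$$\mathcal L^0_m(h)-\mathcal L^{\gamma'}_q(h)\le T^{\gamma'}_{m,q}(h).$$
If $h$ is decoupled, put $\ell(h)=\min\{R(h),\,2\prod_l\|W_l\|_2\}$ and $\Delta=Z_i-Z_j$. Then for every coupling $\pi$,
$$T^{\gamma'}_{m,q}(h)\le c\,\mathbb E_\pi\|\Delta\|_2+\min\left\{\pi\big(\ell(h)\|\Delta\|_2>\gamma'\big),\ \frac{R(h)^2\,\|\mathbb E_\pi\Delta\Delta^\top\|_2}{\gamma'^2}\right\}.\tag{3}$$
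The second entry of the minimum is omitted when $\gamma'=0$.

**The main bound.** Adding Lemma 1 to Theorem 2 gives our main result.

**Theorem 3 (Subgroup generalization of GNNs).** Suppose Assumption 1 holds. Fix $q$, margins $0\le\gamma'<\gamma$, and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all models (2) and all subgroups $V_m$,
$$\boxed{\ \mathcal L^0_m(h)\le\widehat{\mathcal L}^\gamma_q(h)+T^{\gamma'}_{m,q}(h)+\|q\|_2\left(\frac{280\,R(h)B\sqrt{\ln 2L}}{\gamma-\gamma'}+\sqrt{\frac{\ln(1/\delta)}2}\right).}\tag{4}$$

To compare (4) with (1), assign each node of $V_m$ to a nearest training node. Let $q_i$ be the fraction assigned to $i$, and call these the *nearest-neighbor weights*. The assignment is a coupling with mean distance $\bar\epsilon_m$ and largest distance $\epsilon_m$. Taking $\gamma'=\gamma/2$ in (3) and (4) gives the following.

**Corollary 1.** Suppose Assumption 1 holds, and let $q$ be the nearest-neighbor weights of a fixed subgroup $V_m$. With probability at least $1-\delta$, every decoupled $h$ with $\ell(h)\epsilon_m\le\gamma/2$ satisfies
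$$\mathcal L^0_m(h)\le\widehat{\mathcal L}^\gamma_q(h)+c\,\bar\epsilon_m+\|q\|_2\left(\frac{560\,R(h)B\sqrt{\ln 2L}}{\gamma}+\sqrt{\frac{\ln(1/\delta)}2}\right).$$
Under Assumption 2 these weights are uniform, so $\widehat{\mathcal L}^\gamma_q=\widehat{\mathcal L}^\gamma_0$ and $\|q\|_2=N_0^{-1/2}$.

Theorem 3 remains useful at larger distances. For example, if the displacements of this coupling are isotropic in $D$ dimensions, the last term of (3) is at most $R(h)^2\epsilon_m^2/(D\gamma'^2)$.

Nothing is lost when all the assumptions of [1] hold.

**Proposition 1 (Recovery of the earlier bound).** Suppose Assumptions 1–4 hold, with the architecture and $\gamma>0$ fixed. For large $N_0$, with probability at least $1-\delta$, every decoupled $h$ obeying Assumption 4 satisfies
$$\mathcal L^0_m(h)-\widehat{\mathcal L}^\gamma_0(h)\le O\!\left(\sqrt{\frac{\ln(2/\delta)}{N_0}}\right)+\begin{cases}c\,\bar\epsilon_m&\text{if }t_h^L\epsilon_m\le\gamma/8,\\ cK\epsilon_m+N_0^{-\alpha}&\text{otherwise.}\end{cases}$$

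In the second case, the coefficient of $N_0^{-\alpha}$ in (1) exceeds $1$. Since $N_0^{-1/2}=o(N_0^{-2\alpha})$, Proposition 1 implies (1). The factor $K$ and the slow rate remain here only because they are written into Assumption 3.

### 4.3 Consequences for Fairness

**Auditing subgroups.** With uniform weights, (4) holds for all subgroups on a single event, so subgroups may be selected after training. A localized subgroup is usually better served by its own weights. Its effective sample size is then $\|q\|_2^{-2}$. Several sets of weights can be handled by a union bound.

**Disparity in actual risk.** A difference between upper bounds need not be a difference in accuracy, as [1] points out. The next statement shows that the average distance governs actual risks on every graph.

**Proposition 2 (Distance causes disparity).** Fix any graph, features and training set.

(a) There is a label distribution satisfying Assumption 1 under which every training label is $1$ and the following holds. Any classifier that predicts class $1$ everywhere has risk
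$$\frac1{N_m}\sum_{j\in V_m}\min\{1,cd_j\}$$
on every subgroup. This equals its transport cost with nearest-neighbor weights.

(b) There are two label distributions satisfying Assumption 1 such that, for every learning algorithm and every subgroup, the expected excess over the Bayes risk, averaged over the two distributions, is at least
$$\frac1{N_m}\sum_{j\in V_m}\min\{1/2,cd_j\}.$$

## 5 Lower Bounds

Fix $N_0,K,L,c,\epsilon,B,R,\gamma$ and $\delta<1/24$, and put $\kappa=RB/\gamma$. Call an instance *admissible* if it has $N_0$ training nodes, satisfies Assumptions 1 and 2, has $\epsilon_m\le\epsilon$, and has feature norms at most $B$. The feature dimension is unrestricted. Below, $c_0>0$ is a universal constant.

### 5.1 Decoupled Networks

Let $\Gamma$ be the smallest number with the following property. On every admissible instance, with probability at least $1-\delta$, all decoupled $L$-layer models with $R(h)\le R$ satisfy $\mathcal L^0_m(h)-\widehat{\mathcal L}^\gamma_0(h)\le\Gamma$.

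**Theorem 4 (Optimal rate and distance threshold).** Suppose $\kappa\ge12$.

(a) If $\epsilon<\gamma/R$, then $\Gamma\ge\min\{1,c\epsilon\}$ and
$$c_0\min\left\{1,\ c\epsilon+\frac{\kappa+\sqrt{\ln(1/\delta)}}{\sqrt{N_0}}\right\}\le\Gamma\le c\epsilon+\frac{280\,\kappa\sqrt{\ln 2L}}{(1-R\epsilon/\gamma)\sqrt{N_0}}+\sqrt{\frac{\ln(1/\delta)}{2N_0}}.$$

(b) If $\epsilon>\gamma/R$, then $\Gamma=1$ for every $N_0$, even when $c=0$.

Since $\Gamma\le1$, part (a) determines $\Gamma$ up to a constant at each fixed depth when $\epsilon\le\gamma/(2R)$. As $N_0\to\infty$, the value $\Gamma$ tends to exactly $\min\{1,c\epsilon\}$ below the threshold $\gamma/R$, and it equals $1$ above it. In particular, Assumption 3 cannot simply be deleted from (1). Some charge for discordant pairs is necessary.

### 5.2 Message-Passing Networks

**Theorem 5 (The depth factor is necessary).** Suppose $\kappa\ge64$ and $L\ge\kappa^8$. Consider models (2) with $S_l=S$ and $F_l=X$. There is an admissible instance on an undirected graph on which every such model has zero transport cost under uniform weights. On this instance, with probability at least $1/12$, some such model with $R(h)\le R$ satisfies
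$$\mathcal L^0_m(h)-\widehat{\mathcal L}^\gamma_0(h)\ge c_0\min\left\{1,\ \kappa\sqrt{\frac{\ln L}{N_0}}\right\}.$$

Thus the factor $\sqrt{\ln 2L}$ in (4) cannot be replaced by any $o(\sqrt{\ln L})$.

## 6 Conclusion

Under smooth label probabilities, the subgroup generalization gap of a message-passing GNN is at most a transport cost plus a term of order $R(h)B\sqrt{\ln 2L}/(\gamma\sqrt{N_0})$ and a confidence term. None of the three can be improved in order in general. The bound suggests choosing training nodes so that each subgroup can be matched, over short distances, to many of them.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We begin with three standard tools.

**Lemma 2 (Talagrand's inequality; [18, Theorem 1.3]).** For a nonempty closed convex set $C\subseteq\mathbb R^n$ and $r\ge0$,
$$\Pr(\xi\in C)\,\Pr\big(\operatorname{dist}(\xi,C)\ge r\big)\le e^{-r^2/8}.$$

For $\lambda\ge4$ we have $\int_\lambda^\infty e^{-r^2/8}\,dr\le e^{-\lambda^2/8}$. Therefore
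$$\mathbb E\big(\operatorname{dist}(\xi,C)-\lambda\big)_+\le\frac{e^{-\lambda^2/8}}{\Pr(\xi\in C)}.\tag{5}$$

**Lemma 3 (Contraction [18, 19]).** Let the maps $\phi_i$ be 1-Lipschitz, and let all families below be bounded.

(a) For real numbers $u_{t,i}$ and $o_t$,
$$\mathbb E\sup_t\Big[o_t+\sum_i\xi_i\phi_i(u_{t,i})\Big]\le\mathbb E\sup_t\Big[o_t+\sum_i\xi_iu_{t,i}\Big].$$

(b) For vectors $u_{t,i}$ in Euclidean $\mathbb R^K$ and independent signs $\xi_{ik}$,
$$\mathbb E\sup_t\sum_i\xi_i\phi_i(u_{t,i})\le\sqrt2\,\mathbb E\sup_t\sum_{i,k}\xi_{ik}u_{t,i}[k].$$

The offsets in (a) do not affect the usual proof. Condition on all signs but one and absorb their terms into $o_t$. The expectation becomes $\frac12\sup_{t,t'}[o_t+o_{t'}+\phi(u_t)-\phi(u_{t'})]$. Bound the last difference by $|u_t-u_{t'}|$, and remove the absolute value by symmetry in $t$ and $t'$.

**Lemma 4 (Bounded differences [20]).** Let $Y$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. Then $\operatorname{Var}Y\le\frac14\sum_ic_i^2$. Moreover, with probability at least $1-\delta$,
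$$Y\le\mathbb EY+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_ic_i^2}.$$

The next lemma is the key step. It says that a supremum with a norm bonus almost dominates the supremum for the opposite signs.

**Lemma 5 (Reflection).** Let $\mathcal U\subset\mathbb R^n$ be nonempty, with $\|u\|_2\le s$ for all $u\in\mathcal U$. Put
$$Y_\lambda(x)=\sup_{u\in\mathcal U}\big(\langle x,u\rangle+\lambda\|u\|_2\big).$$
For $\lambda\ge4$,
$$\mathbb E\big(Y_0(-\xi)-Y_\lambda(\xi)\big)_+\le7s\,e^{-\lambda^2/24}.$$

*Proof.* Assume $s>0$. The function $Y_\lambda$ is convex and $s$-Lipschitz. Let $p=e^{-\lambda^2/12}<1/2$, and let $t$ be the smallest number with $\Pr(Y_\lambda(\xi)\le t)\ge p$. Then $\Pr(Y_\lambda(\xi)<t)<p$. Since $-\xi$ has the law of $\xi$, the quantity to be bounded is at most
$$\mathbb E(Y_0(\xi)-t)_++\mathbb E(t-Y_\lambda(\xi))_+.$$

For the first term, let $C=\{x:Y_\lambda(x)\le t\}$. If $x'$ is the point of $C$ nearest to $x$, then each $u\in\mathcal U$ satisfies
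$$\langle x,u\rangle\le\langle x',u\rangle+\operatorname{dist}(x,C)\|u\|_2\le t+s\big(\operatorname{dist}(x,C)-\lambda\big)_+.$$
By (5), the first term is at most $se^{-\lambda^2/8}/p=se^{-\lambda^2/24}$.

For the second term, let $r>0$. A point with $Y_\lambda\ge t$ is at distance at least $r/s$ from the convex set $\{Y_\lambda\le t-r\}$. Also $\Pr(Y_\lambda(\xi)\ge t)>1/2$. Lemma 2 gives
$$\Pr\big(Y_\lambda(\xi)\le t-r\big)\le\min\{p,\ 2e^{-r^2/(8s^2)}\}\le\sqrt{2p}\;e^{-r^2/(16s^2)}.$$
Integrating over $r$ bounds the second term by $2\sqrt{2\pi p}\,s\le6se^{-\lambda^2/24}$. ∎

*Proof of Theorem 1.* Let $\mathcal A_l=\{F_lw:\|w\|_2\le1\}$, $S_1=I$ and $\mathcal F_0=\{0\}$. Define
$$\mathcal F_l=\operatorname{conv}\Big(S_l\big(\sigma(\mathcal F_{l-1})\cup-\sigma(\mathcal F_{l-1})\big)\cup\mathcal A_l\Big).$$
By induction and the positive homogeneity of $\sigma$, column $u$ of $A^{(l)}$ lies in $\omega^{(l)}_u\mathcal F_l$. Hence $\mathcal F\subseteq\mathcal F_L$. Every function in $\mathcal F_l$ is bounded by $B$ in absolute value.

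Set
$$s=B\|a\|_2,\qquad\lambda=\sqrt{24\ln 2L}>4,\qquad\theta=(2\lambda+2)s.$$
For a tuple of nodes $\mathbf j=(j_i)_{i\in V_0}$, write $f[\mathbf j]=(a_if(j_i))_{i\in V_0}$. This vector has norm at most $s$ whenever $|f|\le B$. For a class $\mathcal C$ of such functions, define the potential
$$\Phi(\mathcal C)=\max_{\mathbf j}\ \mathbb E\max\Big\{\theta,\ \sup_{f\in\mathcal C}\Big(\langle\xi,f[\mathbf j]\rangle+\lambda\|\sigma(f[\mathbf j])\|_2\Big)\Big\}.$$
We follow $\Phi$ through the operations that make up one layer.

*Convex hull.* The map $u\mapsto\langle\xi,u\rangle+\lambda\|\sigma(u)\|_2$ is convex. So $\Phi(\operatorname{conv}\mathcal C)=\Phi(\mathcal C)$.

*Propagation.* Draw $j'_i$ from row $j_i$ of $S_l$, independently of $\xi$. Then $(S_lf)[\mathbf j]=\mathbb E_{\mathbf j'}f[\mathbf j']$. Jensen's inequality gives $\Phi(S_l\mathcal C)\le\Phi(\mathcal C)$.

*Activation.* Since $a\ge0$, we have $\sigma(f)[\mathbf j]=\sigma(f[\mathbf j])$, and the norm term is the same for $f$ and $\sigma(f)$. Apply Lemma 3(a) with the norm term as offset, treating $\theta$ as the offset of an additional zero vector. This gives $\Phi(\sigma(\mathcal C))\le\Phi(\mathcal C)$.

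*Sign choice.* Suppose the functions in $\mathcal C$ are nonnegative. The norm term then vanishes on $-\mathcal C$. With $\mathcal U=\{f[\mathbf j]:f\in\mathcal C\}$, the supremum over $\mathcal C$ is $Y_\lambda(\xi)$ and the supremum over $-\mathcal C$ is $Y_0(-\xi)$. By Lemma 5,
$$\Phi(\mathcal C\cup-\mathcal C)\le\Phi(\mathcal C)+\frac{7s}{2L}.$$

*New inputs.* The function $H(x)=\|\sum_ix_ia_iF_l[j_i,\cdot]\|_2$ is convex and $s$-Lipschitz, and $\mathbb EH(\xi)^2\le s^2$. So the set $C=\{H\le2s\}$ has probability at least $3/4$. The supremum over $\mathcal A_l$ is at most
$$H(\xi)+\lambda s\le\theta+s\big(\operatorname{dist}(\xi,C)-\lambda\big).$$
By (5),
$$\Phi(\mathcal C\cup\mathcal A_l)\le\Phi(\mathcal C)+\tfrac43s(2L)^{-3}\le\Phi(\mathcal C)+\frac s{2L}.$$

Each layer therefore adds at most $4s/L$. Since $\Phi(\mathcal F_0)=\theta$, we obtain $\Phi(\mathcal F_L)\le(2\lambda+6)s$.

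Let $Y\ge0$ be the supremum in the theorem. Taking $j_i=i$ shows that $\mathbb EY\le(2\lambda+6)s$. Lemma 4, with $c_i=2a_iB$, gives $\operatorname{Var}Y\le s^2$. Thus
$$\mathbb EY^2\le\big((2\lambda+6)^2+1\big)s^2\le18^2s^2\ln 2L.\qquad∎$$

### A.2 Proof of Theorem 2

We follow the margin method of [21], with a sorting step that avoids dependence on $K$. Let $\psi$ equal $1$ on $(-\infty,\gamma']$, equal $0$ on $[\gamma,\infty)$, and be linear in between. For fixed $R$, put
$$D_R=\sup_{R(h)\le R}\ \sum_iq_i\Big(\mathbb E\,\psi(M_i(h,y_i))-\psi(M_i(h,y_i))\Big).$$
Then $\mathcal L^{\gamma'}_q(h)-\widehat{\mathcal L}^\gamma_q(h)\le D_R$ whenever $R(h)\le R$.

Let $\operatorname{top}_2(v)$ be the second largest entry of $v$, counted with multiplicity. If $M_i(h,k)>0$, then $M_i(h,k)=h_i[k]-\operatorname{top}_2(h_i)$. Otherwise both expressions are nonpositive. In either case $\psi$ takes the same value on both. Symmetrization, which needs only independence of the labels, and Lemma 3(a) give
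$$\mathbb ED_R\le\frac2{\gamma-\gamma'}\,\mathbb E\sup_{R(h)\le R}\sum_i\xi_iq_i\big(h_i[y_i]-\operatorname{top}_2(h_i)\big).\tag{6}$$

Condition on the labels. Write $h_i[k]=\omega_kf_k(i)$, where $f_k\in\mathcal F$, $\omega_k\ge0$ and $\sum_k\omega_k\le R$. Put $\rho=18B\|q\|_2\sqrt{\ln 2L}$. We bound the two parts of (6) separately.

*The true-class score.* Let $Y^{(k)}=\sup_{f\in\mathcal F}\sum_{i:y_i=k}\xi_iq_if(i)\ge0$. This part is at most $R\max_kY^{(k)}$. The classes partition $V_0$, so Theorem 1 gives $\sum_k\mathbb E(Y^{(k)})^2\le\rho^2$. The expectation of this part is therefore at most $R\rho$.

*The second largest score.* The function $\operatorname{top}_2$ is positively homogeneous, 1-Lipschitz, and invariant under permutations. So we may restrict the supremum to $\omega_1\ge\dots\ge\omega_K$ before applying Lemma 3(b). This gives the bound
$$\sqrt2\,\mathbb E\sup_\omega\sum_k\omega_kY_k,$$
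where the $Y_k$ are independent copies of $\sup_{f\in\mathcal F}\sum_i\xi_iq_if(i)$. Put $\bar Y_k=(Y_1+\dots+Y_k)/k$ and $\omega_{K+1}=0$. Summation by parts yields
$$\sum_k\omega_kY_k=\sum_kk(\omega_k-\omega_{k+1})\bar Y_k\le R\max_k\bar Y_k.$$
The averages $\bar Y_k$ form a reverse martingale. Doob's $L^2$ inequality gives $\mathbb E\max_k\bar Y_k\le2(\mathbb EY_1^2)^{1/2}\le2\rho$. This part is at most $2\sqrt2R\rho$.

Since $36(1+2\sqrt2)<138$, we conclude that
$$\mathbb ED_R\le\frac{138\,RB\|q\|_2\sqrt{\ln 2L}}{\gamma-\gamma'}.$$

Changing $y_i$ changes $D_R$ by at most $q_i$. For each integer $r\ge1$, apply Lemma 4 with $R_r=r(\gamma-\gamma')/B$ and failure probability $2^{-r}\delta$. With probability at least $1-\delta$, for all $r$,
$$D_{R_r}\le\|q\|_2\Big(139\,r\sqrt{\ln 2L}+\sqrt{\tfrac12\ln(1/\delta)}\Big).$$

Given $h$, let $x=R(h)B/(\gamma-\gamma')$. If $x\le1$, every margin is at most $R(h)B\le\gamma$. Then $\widehat{\mathcal L}^\gamma_q(h)=1$ and the claim is trivial. Otherwise take $r=\lceil x\rceil\le2x$. ∎

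### A.3 Proofs of Lemma 1 and Theorem 3

Fix a pair $(i,j)$ and consider the difference
$$\Pr\big(M_j(h,y_j)\le0\big)-\Pr\big(M_i(h,y_i)\le\gamma'\big).$$
It is always at most $1$. If no class has margin above $\gamma'$ at $i$, it is nonpositive. Otherwise exactly one class $k$ has such a margin, and the second probability is $1-\eta_k(Z_i)$. If the pair is also not discordant, the first probability is $1-\eta_k(Z_j)$, so the difference is at most $c\|Z_i-Z_j\|_2$.

In every case the difference is at most the cost of the pair. Averaging over an optimal coupling proves the first claim of Lemma 1. That claim is deterministic, so it holds for all $h$ and $V_m$ on the event of Theorem 2. This proves Theorem 3.

For (3), it suffices to bound the probability of a discordant pair. Such a pair has classes $k\ne k'$ with $h_i[k]-h_i[k']>\gamma'$ and $h_j[k]-h_j[k']\le0$. Hence
$$|h_i[k]-h_j[k]|+|h_i[k']-h_j[k']|>\gamma'.\tag{7}$$
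For a decoupled model, induction over the layers gives
$$|h_i[k]-h_j[k]|\le\omega^{(L)}_k\|\Delta\|_2,\qquad \big\|h_i[k]-h_j[k]\big\|_{L^2(\pi)}\le\omega^{(L)}_k\,\|\mathbb E_\pi\Delta\Delta^\top\|_2^{1/2}.$$
Indeed, both bounds hold for linear units, and both are preserved by $\sigma$ and by the triangle inequality. We also have $\|h_i-h_j\|_2\le\|\Delta\|_2\prod_l\|W_l\|_2$.

So (7) implies $\ell(h)\|\Delta\|_2>\gamma'$, which gives the first entry of the minimum. It also implies $\|h_i-h_j\|_1>\gamma'$. Markov's inequality, applied to $\|h_i-h_j\|_1^2$, gives the second entry. ∎

### A.4 Proof of Proposition 1

We use Corollary 1 and Theorem 2, each with failure probability $\delta/2$. Assumption 4 bounds $R(h)$ by a constant. If $t_h^L\epsilon_m\le\gamma/8$, then $\ell(h)\epsilon_m\le\gamma/4$, and Corollary 1 gives the claim.

Suppose now that $t_h^L\epsilon_m>\gamma/8$. By Theorem 2 with $\gamma'=3\gamma/4$, it suffices to show that
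$$\mathcal L^0_m(h)-\mathcal L^{3\gamma/4}_0(h)\le N_0^{-\alpha}+cK\epsilon_m.\tag{8}$$

Let $\mathcal E$ be the set of models $h'$ with $\mathcal L^{\gamma/4}_m(h')-\mathcal L^{\gamma/2}_0(h')>N_0^{-\alpha}+cK\epsilon_m$. If $t_{h'}^L\epsilon_m\le\gamma/8$, the margins of $h'$ differ by at most $\gamma/4$ between a training node and any node of its near set. The argument of A.3 then bounds the loss difference by $c\epsilon_m$, so $h'\notin\mathcal E$. Assumption 3 therefore gives $P(\mathcal E)\le e^{-N_0^{2\alpha}}$.

Let $Q$ add independent $\mathcal N(0,\nu^2)$ noise to the weights of $h$. Since $\gamma/(8C_F^L)<\epsilon_m\le2B$, we have $\nu^2=\Theta(N_0^{-\alpha})$. Hence
$$D_{\rm KL}(Q\|P)=\frac{\sum_l\|W_l\|_F^2}{2\nu^2}=O(N_0^\alpha).$$

The network is uniformly continuous on bounded sets of weights and inputs. So for large $N_0$, uniformly in $h$, a draw $h'\sim Q$ changes all scores on $V_0\cup V_m$ by at most $\gamma/8$ with probability at least $1/2$. On that event,
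$$\mathcal L^{\gamma/4}_m(h')\ge\mathcal L^0_m(h),\qquad \mathcal L^{\gamma/2}_0(h')\le\mathcal L^{3\gamma/4}_0(h).$$
If (8) failed, we would have $Q(\mathcal E)\ge1/2$. Data processing would then give $D_{\rm KL}(Q\|P)\ge\frac12N_0^{2\alpha}-\ln2$, which is impossible for large $N_0$. ∎

### A.5 Proof of Proposition 2

The function $d(z)=\min_{i\in V_0}\|z-Z_i\|_2$ is 1-Lipschitz. In both parts, set $\eta_2=1-\eta_1$ and give the other classes probability zero.

For (a), take $\eta_1=(1-cd)_+$. Predicting class $1$ at node $j$ has error $\min\{1,cd_j\}$. No pair is discordant, and the nearest-neighbor coupling minimizes the cost separately for each $j$.

For (b), we use the standard two-point argument. Take $\eta_1=\frac12\pm\min\{\frac12,cd\}$. The training labels have the same law under both signs, so the learner's output does too. At node $j$, any prediction misses the Bayes class under at least one sign. Under that sign its excess risk is at least $2\min\{\frac12,cd_j\}$. Averaging over the two signs and over $V_m$ proves the claim. ∎

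### A.6 Proof of Theorem 4

The upper bound is Theorem 3 with $\gamma'=R\epsilon$, combined with (3) for the coupling given by the near sets.

**Common setup.** In each construction the training nodes have distinct features. The subgroup contains one *twin* of each training node, at a common distance from it and strictly farther from all other training nodes. So Assumption 2 holds. We specify $Z$ directly. It can be realized by taking $g(X,G)=X$, or by any invertible linear aggregation.

For a linear function $f(z)=\langle w,z\rangle$, the classifier $h_w=(f,-f,0,\dots,0)$ has path norm at most $4\|w\|_2$ at every depth. To see this, carry $\sigma(f)$ and $\sigma(-f)$ through two channels. Where $|f|>\gamma$, this classifier predicts class $1$ or $2$ with margin above $\gamma$.

**Two probability estimates.** The bound $\mathbb E\langle\xi,w\rangle^4\le3\|w\|_2^4$ and Hölder's inequality give $\mathbb E|\langle\xi,w\rangle|\ge\|w\|_2/\sqrt3$. By the Paley–Zygmund inequality and symmetry,
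$$\Pr\big(\langle\xi,w\rangle\ge\|w\|_2/4\big)\ge1/24.\tag{9}$$

Now let the labels be uniform on $\{1,2\}$. Form $J\le N_0$ disjoint groups of $n=\lfloor N_0/J\rfloor$ training nodes. Let $E_a$ be the number of labels $1$ minus the number of labels $2$ in group $a$. The sum $\sum_a|E_a|$ has mean at least $J\sqrt{n/3}$ and second moment at most $J^2n$. By Paley–Zygmund, with probability at least $1/12$,
$$\frac1{2N_0}\sum_a|E_a|\ge\frac{J\sqrt n}{8N_0}\ge\frac1{12}\sqrt{\frac J{N_0}}.\tag{10}$$

**The distance term.** Let $Z_i=\tau_ie_1$ with distinct $\tau_i\in[B/2,3B/4]$. Place the twin at $Z_i+\epsilon e_2$. Its norm is at most $B$, because $\epsilon<\gamma/R\le B/12$. Take $\eta_1(z)=(1-c|z[2]|)_+$, $\eta_2=1-\eta_1$ and $w=(3\gamma/B)e_1$. Then $h_w$ has zero training loss and subgroup risk $\min\{1,c\epsilon\}$.

**The complexity term.** Use uniform labels and $J=\min\{N_0,\lfloor(\kappa/12)^2\rfloor\}$ groups. A node in group $a$ has feature $\tau_ie_a$, with distinct $\tau_i\in[B/2,B]$. Leftover nodes use the axis $e_{J+1}$. Each twin has the same feature as its training node.

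Set $w[a]=\pm3\gamma/B$ according to the sign of $E_a$, breaking ties arbitrarily, and set $w[J+1]=0$. Then $R(h_w)\le12\gamma\sqrt J/B\le R$. Leftover nodes and their twins both have loss $1$, so they cancel. The gap is therefore exactly the left side of (10).

**The confidence term.** Use uniform labels and $J=\min\{N_0,\lceil\log_{24}(1/\delta)\rceil-1\}$ groups. Proceed as before, but put all groups on the axis $e_1$, put leftovers on $e_2$, and take $w=(3\gamma/B)e_1$. The gap is $\sum_aE_a/(2N_0)$. By (9), all $E_a$ are at least $\sqrt n/4$ with probability at least $24^{-J}>\delta$. On that event the gap is at least $\frac1{12}\sqrt{J/N_0}$. Finally, $J\ge\min\{N_0,\frac12\log_{24}(1/\delta)\}$.

The value $\Gamma$ is at least the largest of these three bounds, which proves (a).

**The threshold.** For (b), choose $\epsilon'$ with $\gamma/R<\epsilon'\le\min\{\epsilon,B/2\}$. Let $Z_i=\epsilon'e_1+\tau_ie_2$ with distinct $\tau_i\in(0,B/2]$, and place the twin at $\tau_ie_2$. Let every label be $1$. For $0<\zeta<R$, take
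$$h(z)=\big((R-\zeta)z[1],\ \zeta z[2],\ 0,\dots,0\big).$$
All coordinates are nonnegative, so $h$ is realized at every depth with path norm $R$. For small $\zeta$, every training margin is at least $(R-\zeta)\epsilon'-\zeta B>\gamma$. Every twin is assigned class $2$, so the gap is $1$. ∎

### A.7 Proof of Theorem 5

We use an elementary version of a known fact about random polytopes [22].

**Lemma 6.** For integers $r,t\ge1$, there are $p=4r^2\,48^t$ vectors $v_1,\dots,v_p\in\{\pm1\}^{rt}$ whose convex hull contains $(8\sqrt r)^{-1}[-1,1]^{rt}$.

*Proof.* Fix $w$ with $\|w\|_1=1$, and split its coordinates into $t$ blocks of size $r$. The Euclidean norms of the blocks sum to at least $1/\sqrt r$. Applying (9) in each block gives
$$\Pr\big(\langle\xi,w\rangle\ge1/(4\sqrt r)\big)\ge24^{-t}.$$

The $\ell_1$ unit sphere has a $1/(8\sqrt r)$-net, in the $\ell_1$ norm, of size at most $(17\sqrt r)^{rt}<e^{4r^2t}$. Draw $p$ independent sign vectors. For a given net point, the probability that all of them miss the event above is at most $\exp(-p\,24^{-t})\le e^{-4r^2t}$. So some choice of vectors succeeds at every net point.

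For this choice, $\max_k\langle v_k,w\rangle\ge\|w\|_1/(8\sqrt r)$ for all $w$. This inequality between support functions is the claimed inclusion. ∎

*Proof of Theorem 5.* Take $r=\lfloor(\kappa/64)^2\rfloor$ and $t=\lfloor\frac12\log_{48}L\rfloor$. Both are at least $1$, and $rt$ is at least a universal constant times $\kappa^2\ln L$. Since $\kappa^4\le\sqrt L$, we have $p\le4(\kappa/64)^4\sqrt L<L$. Use uniform labels on $\{1,2\}$ and $J=\min\{N_0,rt\}$ groups, as in A.6.

*The graph.* Each training node and its twin have feature $\tau_ie_3$, with distinct $\tau_i\in(0,B]$. Each node of group $a$, and separately its twin, is the root of a complete $\beta$-ary tree of depth $p$. A node at depth $k\ge1$ in this tree has feature $Be_1$ if $v_k[a]=1$, and $Be_2$ otherwise. Leftover nodes and their twins are isolated.

With $Z=X$, the instance is admissible and $\epsilon_m=0$. Every model gives a node and its twin the same scores, so the transport cost is zero.

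Let $x$ be the first column of $X$ minus the second. Started at a root, the random walk $S$ moves down in each of its first $p$ steps with probability at least $(\beta/(\beta+2))^p$. So at a root of group $a$, as $\beta\to\infty$,
$$(S^kx)_{\rm root}\to Bv_k[a]\qquad(1\le k\le p).$$

*The network.* Let $\chi\in\{\pm1\}^J$. Lemma 6 gives weights $w_k\ge0$ with
$$\sum_kw_k=\frac{16\sqrt r\,\gamma}B,\qquad B\sum_kw_kv_k[a]=2\gamma\chi_a\quad(a\le J).$$
Put $w_k=0$ for $k>p$. Use two hidden channels, with identity weights between hidden layers. At each layer $l\le L-1$, feed in $w_{L-l}$ times the first two columns of $X$. All hidden values are nonnegative, so $\sigma$ acts as the identity.

The last layer propagates once more and outputs $(f,-f,0,\dots,0)$, where $f=\sum_kw_kS^kx$. The path norm is
$$4\sum_kw_k=\frac{64\sqrt r\,\gamma}B\le R.$$

Choose $\beta$ so large that, for each of the finitely many $\chi$, we have $|f-2\gamma\chi_a|<\gamma$ at every root of every group $a$. Given the labels, let $\chi_a$ be the sign of $E_a$, breaking ties arbitrarily. The model then predicts the majority label of each group with margin above $\gamma$, and it outputs zero on leftover nodes and their twins. Its gap is the left side of (10), which proves the theorem. ∎

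## Appendix B: Discussions

### B.1 Symmetric Normalization

Let $\tilde D$ be the degree matrix with self-loops. The symmetric GCN operator is $\tilde D^{1/2}S\tilde D^{-1/2}$. By positive homogeneity, multiplying every layer of such a network by $\tilde D^{-1/2}$ gives a model (2) with inputs $\tilde D^{-1/2}F_l$. Theorems 1–3 therefore hold for this operator, with $B$ replaced by
$$\max_{i\in V_0}\tilde D_{ii}^{1/2}\ \cdot\ \max_{l,j}\tilde D_{jj}^{-1/2}\|F_l[j,\cdot]\|_2.$$

### B.2 Limitations

As in [1], the labels are independent given the features. The propagation matrices must be fixed in advance, so learned attention is not covered. We prove that the depth factor is necessary only for very deep message-passing models with input connections, and we do not claim that it is needed for decoupled models. Finally, Theorem 4 locates the threshold $\gamma/R$ exactly, but it does not determine how the coefficient of $N_0^{-1/2}$ grows as $\epsilon$ approaches that threshold.
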